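# Beyond Kernel PCA: Optimal Retrieval from a Budget of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized locality-sensitive hashing (KLSH) compares a query with $m$ landmarks from the database and, in effect, uses the results to perform kernel PCA. We ask whether this is the best use of $m$ kernel evaluations, and show that it is not. For a sufficiently large database of $n$ Gaussian feature vectors with any covariance spectrum $\lambda_1\ge\lambda_2\ge\cdots$, the optimal squared retrieval error is
$$\sum_l\min\Big\{\lambda_l,\ \frac{\lambda_m\ln n}{m}\Big\},$$
up to absolute constant factors in the error and in $m$. The corresponding quantity for kernel PCA is $\sum_{l>m}\lambda_l$. When $\lambda_l=l^{-\alpha}$, the exponent improves from $\alpha-1$ to $\alpha-1/\alpha$. Landmarks drawn in advance attain the optimum, and the lower bound holds for all adaptive randomized algorithms. For the exponentially transformed $\chi^2$ and intersection kernels on random binary histograms with $2d$ bins, an accuracy that costs kernel PCA order $d^k$ evaluations can be reached with $d^{\lfloor k/2\rfloor}$ and no fewer, up to logarithms.

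## 1 Introduction

In many retrieval systems the similarity between two objects is given by a kernel function whose feature map is unavailable. A search procedure then learns about a query only by evaluating the kernel between the query and items of the database. When the kernel is expensive, the number of these evaluations is the main cost of a search.

KLSH, due to Kulis and Grauman [1], was designed for this setting. It lets the data stand in for random directions: a whitened sum of database items imitates a Gaussian vector in the reproducing kernel Hilbert space (RKHS). Jiang, Que and Kulis [2] showed that the method amounts to kernel PCA on $m$ landmarks followed by ordinary hashing. They also found that rank truncation and an exponential transformation of the kernel improve its recall.

These two descriptions suggest different levels of accuracy. A true Gaussian projection is sensitive to every direction and gives unbiased estimates of similarity. Kernel PCA discards everything outside an $m$-dimensional subspace. This raises the question we study: *how accurately can one retrieve from $m$ kernel evaluations, and is projection the right way to use them?* The answer lies strictly between the two descriptions.

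### 1.1 Related work and our contributions

Analyses of KLSH and of the Nyström method [2, 3, 4] bound the part of the data lost by an orthogonal projection. They cannot pass the spectral tail $\sum_{l>m}\lambda_l$, which is also a classical barrier for deterministic uniform approximation (see [5, Proposition 2.7]). Black-box search has also been studied under geometric growth conditions, for metrics [6] and for kernels [7]. Those bounds are in terms of doubling or expansion constants, which can be exponential in the dimension.

Mathé [8] and Kunsch [5] pass the spectral tail using Gaussian linear functionals, which a kernel oracle does not provide. For function values, Krieg, Novak and Ullrich [9] and Krieg [10] bound the largest possible gain from randomization, in uniform approximation and in optimization respectively. These results do not determine the error for a given spectrum.

The closest algorithm is the robust inverse propensity estimator of Camilleri, Katz-Samuels and Jamieson [11] for noisy kernel bandits, and our correction step is that estimator. Its variance bound involves the range of the unknown function, which would put $(\ln n)/m$ in place of $\lambda_m(\ln n)/m$ in the formula above. We gain the factor $\lambda_m$ by applying it to the residual of a least-squares fit [12] and using a fourth-moment condition. Correcting a fit by weighted residuals is a familiar device in statistics [13].

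We make three contributions. First, we give a landmark estimator with a retrieval bound for every database. Second, as our main result, we prove that it is optimal among all algorithms on large Gaussian databases, for every spectrum and including the factor $\ln n$. The difficulty is that evaluations are exact, so an adaptive algorithm may combine well-chosen items to cancel whatever hides the nearest neighbor. Third, we find the optimal exponent for the kernels and the transformation used in [2], on random binary histograms.

## 2 Background: Black-Box Search and the Projection Barrier

We identify the database items with their feature vectors $x_1,\dots,x_n\in\mathcal H$, where $n\ge2$. Preprocessing has free access to their kernel matrix $K$. A query is any $q\in\mathcal H$ with $\|q\|\le1$, and a *kernel evaluation* reveals $\langle q,x_a\rangle$ for one chosen index $a$. These queries give exactly the rows that extend $K$ to a positive semidefinite matrix with new diagonal entry 1. As usual in hashing, the query may depend on the database but not on the algorithm's random choices.

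An algorithm has *error* $\epsilon$ if, for every query, with probability at least $0.9$ it returns an index $j$ with
$$\langle q,x_j\rangle\ge\max_i\langle q,x_i\rangle-\epsilon .$$
Let $e(m)$ be the infimum of the errors of (measurable) adaptive randomized algorithms that make at most $m$ evaluations. Only evaluations are counted.

Write $\hat C=\frac1n\sum_a x_a\otimes x_a$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and put $\hat\tau_m=\sum_{l>m}\hat\lambda_l$. Before normalization and hashing, KLSH and the Nyström method replace $\langle q,x\rangle$ by $\langle Pq,Px\rangle$ for an orthogonal projection $P$ of rank at most $m$. The classical barrier takes the following form. All proofs are in the appendix.

**Proposition 1.** *Suppose $\hat\tau_m>0$.*

*(a) A deterministic algorithm making $m$ linear measurements of $q$ has error at least $\sqrt{\hat\tau_{m+1}}$. Half of this bound still holds if the measurements are chosen deterministically and then processed randomly, for example by hashing.*

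*(b) For every random orthogonal projection $P$ of rank at most $m$, there are a query $q$ and an index $i$ with*
$$\mathbb E\big[\langle q,x_i\rangle-\langle Pq,Px_i\rangle\big]\ge\hat\tau_{2m}/\sqrt{\hat\tau_m}.$$

Part (a) covers kernel PCA with exact eigenvectors or with any fixed landmarks. Part (b) covers random landmarks, but concerns the estimated similarities and not their ranking.

The bound in [2] contains a single eigenvalue in place of a tail sum. Its proof bounds the residual of each feature vector after $k$ components by $\sqrt{\lambda_k}$, which is not valid in general. For $d$ orthonormal points, $\lambda_k\le1/d$, while the mean squared residual is at least $1-k/d$. We therefore use the tail sum as the baseline.

## 3 Whitening on the Database Side

Ignore centering and invertibility for a moment, and let $z$ be a random database item. KLSH rests on the identity
$$\mathbb E\,\langle q,\hat C^{-1/2}z\rangle\langle x,\hat C^{-1/2}z\rangle=\langle q,x\rangle .$$
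The first factor is not a kernel evaluation. To compute it, KLSH replaces $\hat C$ by the covariance of the landmarks, and this is where the projection enters. However, we also have
$$\mathbb E\,\langle q,z\rangle\langle \hat C^{-1}x,z\rangle=\langle q,x\rangle .$$
Now the first factor is one evaluation, and the second can be computed offline from the whole database.

**Regularization.** For $\gamma>0$ define
$$\|v\|_\gamma^2=\langle v,(\hat C+\gamma I)v\rangle,\qquad w_i=(\hat C+\gamma I)^{-1}x_i,\qquad \ell_i=\langle w_i,x_i\rangle .$$
Here $\langle w_i,x_a\rangle=n[K(K+n\gamma I)^{-1}]_{ia}$, so $\ell_i$ is a rescaled ridge leverage score. Let $L_\gamma$ be the smallest $L\ge1$ such that
$$\frac1n\sum_a\langle v,x_a\rangle^4\le L\|v\|_\gamma^4\qquad\text{for all }v\in\mathcal H.$$

**The estimator.** There are two steps.

1. Using $O(r)$ landmarks, fit $\hat q$ in the span of the top $r$ eigenvectors of $\hat C$ by the weighted least-squares method of [12].
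2. Draw $J$ independent groups $T_1,\dots,T_J$, each of $t$ independent uniform indices, and set

$$\tilde\kappa_i=\langle\hat q,\hat Cw_i\rangle+\operatorname*{median}_{j\le J}\ \frac1t\sum_{a\in T_j}\langle q-\hat q,x_a\rangle\langle w_i,x_a\rangle. \tag{1}$$

We return the index with the largest $\tilde\kappa_i$. All landmarks are drawn before the query arrives, and all coefficients can be computed from $K$. The principal components now serve only to reduce variance.

## 4 Theoretical Analysis

### 4.1 Matching performance bounds

**Theorem 2.** *Fix any database, an integer $r\ge0$, $\gamma>0$ and $0<\eta\le1$. With*
$$O\Big(r+\eta^{-2}L_\gamma\big(1+\hat\lambda_{r+1}/\gamma\big)\ln n\Big)$$
*landmarks, the estimator (1) satisfies, for each query with probability at least $0.9$,*
$$|\tilde\kappa_i-\langle q,x_i\rangle|\le(1+\eta)\sqrt{\gamma\ell_i}\qquad\text{for all }i.$$
*In particular its retrieval error is at most $2(1+\eta)\max_i\sqrt{\gamma\ell_i}$.*

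Our main result shows that no algorithm does better on Gaussian features.

**Theorem 3.** *There is an absolute integer constant $A$ with the following property. Let $x_1,\dots,x_n$ be independent $\mathcal N(0,C)$ vectors, where $C$ has finite trace and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose $n\ge A$, $A\ln n\le m\le\sqrt n$ and $\lambda_m>0$. Put*
$$\gamma=\frac{\lambda_m\ln n}{m},\qquad \mathcal E^2=\sum_l\min\{\lambda_l,\gamma\},\qquad N=\sum_l\frac{\lambda_l}{\lambda_l+\gamma}.$$
*Then each of the following holds with probability at least $0.9$ over the database.*

*(a) $e(\lfloor m/A\rfloor)\ge\mathcal E/20$.*

*(b) If also $n\ge AN^2$, then $e(Am)\le A\mathcal E$, and (1) attains this bound.*

**Corollary 4.** *Let $\lambda_l=l^{-\alpha}$ with $\alpha>1$, and let $n=m^a$ for a fixed integer $a\ge4$. For large $m$, with probability at least $0.7$,*
$$e(m)^2\asymp m^{-(\alpha-1/\alpha)}(\ln m)^{1-1/\alpha},\qquad \hat\tau_m\asymp\hat\tau_{2m}\asymp m^{-(\alpha-1)},$$
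*with constants depending only on $\alpha$ and $a$.*

### 4.2 Discussion and extensions

**Reading the bound.** Kernel PCA pays in full for every eigenvalue below $\lambda_m$. The optimal method pays in full only for those below $\lambda_m(\ln n)/m$. For polynomial decay, ignoring logarithms, the squared errors compare as follows.

| Information about the query | Squared error |
|---|---|
| $m$ principal components | $m^{-(\alpha-1)}$ |
| $m$ kernel evaluations, used optimally | $m^{-(\alpha-1/\alpha)}$ |
| $m$ principal components and $m$ true Gaussian projections [8] | $m^{-\alpha}$ |

Data can thus replace Gaussian directions, as [1] proposed, but only in part.

**Flat spectra.** If $C$ has $d\ge m$ eigenvalues equal to $1/d$, then $\mathcal E^2=(\ln n)/m$, whereas the tail sum is $1-m/d$. Adding fewer than $m$ arbitrarily large eigenvalues at most doubles $\mathcal E^2$.

**Arbitrary data.** Put $\ell=\max\{1,\ell_1,\dots,\ell_n\}$. Since $\langle v,x_a\rangle^2\le\ell_a\|v\|_\gamma^2$, we have $L_\gamma\le\ell$. At most $2\ell$ eigenvalues exceed $\gamma$, because the mean of the $\ell_i$ is $\sum_l\hat\lambda_l/(\hat\lambda_l+\gamma)$. So for fixed $\eta$, Theorem 2 never needs more than $O(\ell\ln n)$ landmarks, the usual count for uniform Nyström sampling [3].

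**Limitations.** Part (b) needs some condition on the database size, since for a flat spectrum with $d\gg n$ the items are almost orthogonal. We do not claim that $n\ge AN^2$ is the weakest one. Scoring all items by (1) takes $O(nm)$ arithmetic operations, so the saving is in kernel evaluations.

## 5 Analysis of the Transformed Histogram Kernels

We now turn to a normalized kernel with non-Gaussian features. Encode $z\in\{\pm1\}^d$ as a histogram on $2d$ bins, with mass $1/d$ in each bin $(l,z_l)$. On these histograms the $\chi^2$ and intersection kernels both equal the fraction $\kappa$ of agreeing coordinates. Apply the transformation of [2],
$$\kappa_s=\exp(s(\kappa-1)),$$
and put $\pi_j=e^{-s/2}(s/2)^j/j!$.

**Theorem 5.** *Fix $s>0$, integers $k\ge2$ and $a>4k$, and $\epsilon$ with*
$$2\Big(\sum_{j>k}\pi_j\Big)^{1/2}<\epsilon<\sqrt{\pi_k}.$$
*Let the database consist of $n=d^a$ independent uniform histograms of this form, with kernel $\kappa_s$. With probability tending to 1 as $d\to\infty$:*

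*(a) The estimator (1) has error $\epsilon$ with $O(d^{\lfloor k/2\rfloor}\ln d)$ landmarks.*

*(b) Every algorithm with error $\epsilon$ needs $\Omega(d^{\lfloor k/2\rfloor}/\ln^{k+2}d)$ evaluations.*

*(c) Every deterministic algorithm with error $\epsilon$ needs $\Omega(d^k)$ evaluations. Every random orthogonal projection whose similarities all have bias at most $\epsilon$ needs rank $\Omega(d^k)$.*

The range of $\epsilon$ is nonempty whenever $k+1\ge5s/2$. For example, $s=1$ and $\epsilon=0.1$ give $k=3$, so $O(d\ln d)$ landmarks replace $\Omega(d^3)$.

Queries are still general RKHS vectors, such as a classifier or a combination of example images. A query known to be a single histogram could of course be read directly.

## 6 Conclusion

The projection step of KLSH gives up accuracy that the same number of kernel evaluations can deliver. Whitening on the database side recovers it, and on large Gaussian databases no adaptive strategy improves the result beyond constants. For the transformed histogram kernels, the exponent of the landmark count is at least halved. We have run no experiments. The gain on image descriptors will depend on their fourth-moment constant $L_\gamma$.

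## Appendix

We begin with the two results that hold for every database.

**Proof of Proposition 1.** (a) Answer every measurement with 0. Let $V$ be the span of the measurement vectors and $j$ the output. The mean squared distance of the items from $V+\mathbb Rx_j$ is at least $\hat\tau_{m+1}$. So some query $q\perp V+\mathbb Rx_j$ has $\max_i\langle q,x_i\rangle\ge\sqrt{\hat\tau_{m+1}}$, and the algorithm returns $j$ on it.

If the output is random, construct $q$ with $j=1$. The queries $q$ and $-q$ give the same output distribution, so some output is acceptable for both. Hence $2\epsilon\ge\max_i\langle q,x_i\rangle-\min_i\langle q,x_i\rangle\ge\sqrt{\hat\tau_{m+1}}$.

(b) Let $\Pi$ project onto the orthogonal complement of the top $m$ eigenvectors. The operator $\hat C\Pi$ is positive with eigenvalues $\hat\lambda_{m+1},\hat\lambda_{m+2},\dots$, so
$$\frac1n\sum_i\langle\Pi x_i,(I-P)x_i\rangle=\operatorname{tr}\big((I-P)\hat C\Pi\big)\ge\hat\tau_{2m}.$$
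Take expectations. Since $\frac1n\sum_i\|\Pi x_i\|\le\sqrt{\hat\tau_m}$, some $q=\Pi x_i/\|\Pi x_i\|$ satisfies the claim. ∎

**Proof of Theorem 2.** We use [12, Theorem 1]. For an absolute constant $c_0$ and any $r$-dimensional subspace $V\subset L^2(\mu)$, there are a random sample of at most $c_0r$ points and a reconstruction $\hat f\in V$ from the values at these points such that $\mathbb E\|f-\hat f\|^2\le c_0\operatorname{dist}(f,V)^2$ for all $f$. (An efficient sampler with $O(r\ln(4r))$ points is given in [12, Lemma 3].)

We may assume $r\le\operatorname{rank}\hat C$. Let $V_r$ be the span of the top $r$ eigenvectors. Apply the result to the uniform measure on the indices, the function $a\mapsto\langle q,x_a\rangle$, and the functions induced by $V_r$. This gives $\hat q\in V_r$ such that $v=q-\hat q$ satisfies $\mathbb E\langle v,\hat Cv\rangle\le c_0\hat\lambda_{r+1}$. For $r=0$, take $\hat q=0$.

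With probability at least $0.95$ we have $\langle v,\hat Cv\rangle\le20c_0\hat\lambda_{r+1}$. Fix such a $v$. Its component in $V_r$ has squared norm at most $20c_0$, and its other component equals that of $q$. Thus
$$\|v\|_\gamma^2\le c_1(\hat\lambda_{r+1}+\gamma),\qquad c_1=1+20c_0.$$

Each summand in (1) has mean $\langle v,\hat Cw_i\rangle$. Since $\|w_i\|_\gamma^2=\ell_i$, Cauchy–Schwarz bounds its second moment by $L_\gamma\|v\|_\gamma^2\ell_i$. Take
$$t=\big\lceil4c_1\eta^{-2}L_\gamma(1+\hat\lambda_{r+1}/\gamma)\big\rceil,\qquad J=\lceil8\ln(20n)\rceil .$$
By Chebyshev's inequality, a group average misses its mean by more than $\eta\sqrt{\gamma\ell_i}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le1/(20n)$.

So with overall probability at least $0.9$, we have $|\tilde\kappa_i-\langle q,\hat Cw_i\rangle|\le\eta\sqrt{\gamma\ell_i}$ for all $i$. Finally, $x_i-\hat Cw_i=\gamma w_i$ has norm at most $\sqrt{\gamma\ell_i}$. ∎

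The lower bounds hide a planted neighbor under a Gaussian component of the query, as is done for sparse recovery in [14]. Two lemmas control what adaptive choices can reveal. A subscript $S$ denotes a subvector or a principal submatrix.

**Lemma 6.** *Let $G,\Gamma$ be positive semidefinite $n\times n$ matrices, let $f_1,\dots,f_n\in\mathbb R^n$, and let $\Lambda\ge0$ and $1\le M\le n$. Say that a set $S$ exposes $i$ if $i\in S$ or*
$$b_i(S):=f_{i,S}^{T}(G_S+\Gamma_S)^{-1}f_{i,S}>\Lambda .$$
*Suppose that every $S$ of size $M$ has $G_S\succ0$, satisfies $\ln\det(I+G_S^{-1}\Gamma_S)\le\Lambda$, and exposes at most $D$ indices. Draw $i^*$ uniformly and then $f\sim\mathcal N(f_{i^*},G)$. Any algorithm that reads at most $M-1$ entries of $f$ returns $i^*$ with probability at most $e^\Lambda\sqrt{D/n}$.*

*Proof.* Fix the algorithm's random choices. Make it also read the entry it returns, and pad so that it reads exactly $M$ distinct entries. Let $E_i$ be the event that its final set exposes $i$. Returning $i$ implies $E_i$. Exposure is preserved when $S$ grows, because $b_i(S)$ is the supremum of $(c^Tf_i)^2/c^T(G+\Gamma)c$ over nonzero $c$ supported on $S$.

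Let $P_i$, $P_i'$ and $Q$ be the laws of the answer sequence when $f$ has law $\mathcal N(f_i,G)$, $\mathcal N(f_i,G+\Gamma)$ and $\mathcal N(0,G+\Gamma)$, respectively. An answer sequence $o$ determines the list $S$ of entries read. Multiplying the successive conditional densities shows that the density of $o$ is the Gaussian marginal density for that list. Since $G_S^{-1}\succeq(G_S+\Gamma_S)^{-1}$, the determinant bound gives $P_i\le e^{\Lambda/2}P_i'$.

Now stop just before receiving the first answer whose index makes the list expose $i$, or at the end if there is none. This is a bounded stopping time, and $E_i$ is determined when it occurs. Let $S$ and $o$ be the indices and answers received by then, so that $b_i(S)\le\Lambda$. On the stopped sequence, the likelihood ratio of $\mathcal N(\theta f_i,G+\Gamma)$ against $\mathcal N(0,G+\Gamma)$ is
$$Z_\theta=\exp\big(\theta f_{i,S}^T(G_S+\Gamma_S)^{-1}o-\theta^2b_i(S)/2\big).$$
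We have $Z_1^2=e^{b_i(S)}Z_2$ and $\mathbb E_QZ_2=1$. Cauchy–Schwarz gives $P_i'(E_i)\le e^{\Lambda/2}Q(E_i)^{1/2}$.

Since $\sum_iQ(E_i)\le D$, it follows that $\frac1n\sum_iP_i(E_i)\le e^\Lambda\sqrt{D/n}$. ∎

The next tail bound is strong enough for a union bound over all sets of landmarks.

**Lemma 7.** *Let $Z$ be an $M\times R$ standard Gaussian matrix, let $\Sigma=ZZ^T/R$, and fix $\Theta\succeq0$. If $p\ge1$ is an integer with $M+2p\le R/2$, then for all $t>0$,*
$$\Pr\big[\ln\det(I+\Sigma^{-1}\Theta)>2\operatorname{tr}\Theta+t\big]\le e^{-pt}.$$

*Proof.* By rotation invariance, assume $\Theta$ is diagonal. Expansion in principal minors and Jacobi's identity give
$$\det(I+\Sigma^{-1}\Theta)=\sum_{U\subseteq[M]}\frac{\det\Sigma_{U^c}}{\det\Sigma}\prod_{j\in U}\Theta_{jj}.$$
Apply Gram–Schmidt to the rows of $Z$, taking those in $U$ last. The ratio of determinants is then a product of $|U|$ independent variables $R/\chi^2_f$, each with $f>R-M$ degrees of freedom. Each has $p$-th moment
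$$\frac{R^p}{(f-2)(f-4)\cdots(f-2p)}\le2^p.$$
By Minkowski's inequality, the $L^p$ norm of the determinant is at most $\prod_j(1+2\Theta_{jj})\le e^{2\operatorname{tr}\Theta}$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 3(a).** Throughout, $A$ is sufficiently large. Write $x_a=\sum_l\sqrt{\lambda_l}\,\xi_{al}e_l$, with orthonormal $e_l$ and independent standard normal $\xi_{al}$. Put
$$M=\lfloor m/A\rfloor+1\le\frac{2m}A,\quad R=\lfloor m/2\rfloor,\quad \beta_l=\frac{\lambda_l}{\lambda_l+\gamma},\quad N'=\sum_{l>R}\beta_l,\quad \nu=2^{-13}\lambda_m .$$
Since $\beta_l\ge1/2$ for $l\le m$, we have $N'\ge m/4$ and $N\le R+N'\le3N'$. Hence $\mathcal E^2\le2\gamma N\le6\gamma N'$.

*The hard query.* Let $q=u_{i^*}+g$, where $i^*$ is uniform, the $\zeta_l$ are fresh standard normals, and
$$u_i=\frac12\sqrt{\frac\gamma{N'}}\sum_{l>R}\frac{\sqrt{\lambda_l}}{\lambda_l+\gamma}\,\xi_{il}e_l,\qquad g=\sqrt{\frac\nu R}\sum_{l\le R}\frac{\zeta_l}{\sqrt{\lambda_l}}\,e_l .$$
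Define
$$W_{ab}=\frac1{N'}\sum_{l>R}\beta_l\xi_{al}\xi_{bl},\qquad G_{ab}=\frac\nu R\sum_{l\le R}\xi_{al}\xi_{bl},\qquad \Gamma_{ab}=\frac{2\gamma}{N'}\sum_{l>R}\beta_l^2\xi_{al}\xi_{bl}.$$
Given the database and $i^*=i$, the vector of kernel values is $\mathcal N(f_i,G)$, where $f_{ia}=\frac12\sqrt{\gamma N'}\,W_{ia}$.

By Bernstein's inequality [15], except with probability $O(n^2e^{-cm})=O(1/n)$, the database satisfies
$$|W_{ab}-\delta_{ab}|\le1/4,\qquad G_{aa}\le2\nu\qquad\text{for all }a,b. \tag{2}$$

Fix such a database. Then $\|u_i\|^2\le W_{ii}/4<1/2$, $\mathbb E\|g\|^2\le2^{-13}$ and $g\perp u_i$. By Markov's inequality and the Gaussian tail bound, with probability at least $0.99$ we have both $\|q\|\le1$ and
$$\max_a|\langle g,x_a\rangle|\le\sqrt{8\nu\ln n}=\sqrt{\gamma m}/32\le\sqrt{\gamma N'}/16.$$
In that case $i^*$ beats every other item by at least
$$\Big(\frac14-\frac18\Big)\sqrt{\gamma N'}\ge\frac{\mathcal E}{8\sqrt6}>\frac{\mathcal E}{20}.$$
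An algorithm with error $\mathcal E/20$ must therefore return $i^*$ with probability at least $0.89$. We rule this out by checking Lemma 6 with $\Lambda=\frac1{10}\ln n$.

*Determinants.* Condition on the coordinates $l>R$. These determine $W$ and $\Gamma$ and are independent of $G$. When the bound on $W$ in (2) holds, $\Gamma_{aa}\le3\gamma$. Apply Lemma 7 to $\Sigma=G_S/\nu$ and $\Theta=\Gamma_S/\nu$, with $p=\lfloor R/8\rfloor\ge m/20$ and $t=(M+1)(\ln n)/p$. Except with probability $1/n$, all of the at most $n^M$ sets of size $M$ have $G_S\succ0$ and
$$\ln\det(I+G_S^{-1}\Gamma_S)\le\frac{6M\gamma}\nu+t\le\frac{2^{17}}A\ln n\le\Lambda. \tag{3}$$

*Exposed indices.* Now fix $S$ and condition only on the items in $S$. Suppose their log-determinant in (3) is at most $\Lambda$. The vectors $f_{i,S}$ for $i\notin S$ are independent with law $\mathcal N(0,\Gamma_S/8)$. Therefore
$$\mathbb E\,e^{4b_i(S)}=\det\big(I-(G_S+\Gamma_S)^{-1}\Gamma_S\big)^{-1/2}=\det(I+G_S^{-1}\Gamma_S)^{1/2}\le e^{\Lambda/2}.$$
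Each such $i$ is exposed with probability at most $e^{-3.5\Lambda}=n^{-0.35}$. By Chernoff's bound, more than $6n^{0.65}$ of them are exposed with probability at most $2^{-6n^{0.65}}$. There are at most $n^{\sqrt n}$ sets $S$, so a union bound applies.

With probability $1-O(1/n)$, then, (2) holds and Lemma 6 applies with $D=7n^{0.65}$. An algorithm with $M-1$ evaluations returns $i^*$ with probability at most $\sqrt7\,n^{-0.075}<0.89$. ∎

For the upper bounds we compare the database with the distribution it is drawn from. Let $C=\mathbb E\,x_a\otimes x_a$ and $y_a=(C+\gamma I)^{-1/2}x_a$. Put
$$\rho=\Big\|\frac1n\sum_ay_a\otimes y_a-\mathbb E\,y_1\otimes y_1\Big\|,\qquad F=\sup_{\|v\|\le1}\frac1n\sum_a\langle v,y_a\rangle^4 .$$
If $\rho<1$, then $(1-\rho)(C+\gamma I)\preceq\hat C+\gamma I\preceq(1+\rho)(C+\gamma I)$, and so
$$|\hat\lambda_l-\lambda_l|\le\rho(\lambda_l+\gamma),\qquad \ell_i\le\frac{\|y_i\|^2}{1-\rho},\qquad L_\gamma\le1+\frac F{(1-\rho)^2}. \tag{4}$$
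By independence, in the Hilbert–Schmidt norm,
$$\mathbb E\Big\|\frac1n\sum_ay_a^{\otimes j}-\mathbb E\,y_1^{\otimes j}\Big\|^2\le\frac{\mathbb E\|y_1\|^{2j}}n. \tag{5}$$

**Proof of Theorem 3(b).** The $y_a$ are Gaussian, with covariance at most $I$ and trace $N\ge m/2$. Each of the following holds with probability at least $0.99$.

- $\rho\le1/2$, by (5) and $\mathbb E\|y_1\|^4\le3N^2$.
- $\max_a\|y_a\|^2\le2N$, by Bernstein's inequality.
- $F=O(1)$. Indeed, Chevet's inequality [15] bounds the expectation of $(nF)^{1/4}$ by a constant times $\sqrt N+(3n)^{1/4}$, and $N\le\sqrt n$.

By (4), $L_\gamma=O(1)$, $\ell_i\le4N$, and $1+\hat\lambda_{m+1}/\gamma\le3m/\ln n$. Theorem 2 with $r=m$ and $\eta=1$ uses $O(m)$ landmarks and has error at most $8\sqrt{\gamma N}\le8\mathcal E$. The implied constants do not depend on $A$. ∎

**Proof of Corollary 4.** Here $N\asymp\gamma^{-1/\alpha}=o(m^2)$ and $\mathcal E^2\asymp\gamma^{1-1/\alpha}$. Apply Theorem 3(a) at $Am$ and Theorem 3(b) at $\lfloor m/A\rfloor$.

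On the event in the last proof, (4) gives $\hat\lambda_l\ge(\lambda_l-\gamma)/2=\Omega(m^{-\alpha})$ for $l\le3m$. Hence $\hat\tau_{2m}=\Omega(m^{1-\alpha})$. Projecting off the top $m$ eigenvectors of $C$ shows that $\mathbb E\hat\tau_m\le\sum_{l>m}\lambda_l$, and Markov's inequality gives the matching upper bound. ∎

For histograms we replace Lemma 7 by a restricted isometry estimate. Estimates of this kind are known [17]. We give a short proof using flat vectors, as in [16].

**Lemma 8.** *Let $\psi_1,\dots,\psi_n$ be independent random unit vectors with $\Pr[|\langle v,\psi_a\rangle|>\tau\|v\|]\le n^{-20}$ for every fixed $v$. Put $H=1+\ln M$. If $\tau H\sqrt M\le1/10$, then with probability $1-O(1/n)$ every $M$ of the vectors have Gram matrix at least $I/2$.*

*Proof.* Write $\Psi c=\sum_ac_a\psi_a$. Call a unit vector $c$ *flat* if it has at most $M$ nonzero entries, all of equal modulus. For a flat $c'$ with support of size $j$, call an index $a$ outside the support *exceptional* if $|\langle\Psi c',\psi_a\rangle|>\tau\|\Psi c'\|$. More than $j/4$ indices are exceptional with probability at most $n^{-19j/4}$. There are at most $(2n)^j$ such vectors, so with probability $1-O(1/n)$ this happens for none. Assume so.

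Let $\Delta$ be the maximum of $|\langle\Psi c,\Psi c'\rangle|$ over flat vectors with disjoint supports. Let $c$ have at most $M$ nonzero entries, with sorted moduli $c_j^*$. Decomposition into level sets writes $c$ as a nonnegative combination of flat vectors within its support, with total weight
$$\sum_jc_j^*(\sqrt j-\sqrt{j-1})\le\sqrt H\,\|c\|.$$
Averaging over a uniformly random subset $X$ of the indices gives
$$\big|\|\Psi c\|^2-\|c\|^2\big|=4\big|\mathbb E\langle\Psi c_X,\Psi c_{X^c}\rangle\big|\le2H\Delta\|c\|^2. \tag{6}$$

Take $c,c'$ attaining $\Delta$, where $c'$ has the smaller support. At most a quarter of the support of $c$ is exceptional for $c'$, and this part contributes at most $\Delta/2$. The rest contributes at most $\tau\sqrt M\|\Psi c'\|\le\tau\sqrt M(1+H\Delta)$, by (6). Hence $H\Delta\le(1+H\Delta)/5$, so $H\Delta\le1/4$. Now apply (6) again. ∎

**Proof of Theorem 5.** Put $\omega=(1-e^{-s/d})/2$, $\mu_j=\omega^j(1-\omega)^{d-j}$ and $z^U=\prod_{l\in U}z_l$. Then
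$$\kappa_s(z,z')=\prod_l(1-\omega+\omega z_lz_l')=\sum_{U\subseteq[d]}\mu_{|U|}\,z^Uz'^U .$$
The feature vector of $z$ is $(\sqrt{\mu_{|U|}}\,z^U)_U$, and $C$ has the decreasing eigenvalues $\mu_j$ with multiplicities $\binom dj$. For fixed $j$, we have $\mu_j\asymp d^{-j}$ and $\pi_{j,d}:=\binom dj\mu_j\to\pi_j$. We use Bonami's inequality [18]: for $p\ge2$,
$$\Big\|\sum_Uc_Uz^U\Big\|_p^2\le\sum_U(p-1)^{|U|}c_U^2 .$$
All statements about the database below hold with probability $1-o(1)$.

(a) Choose constants $\delta,\eta\in(0,1)$ with $2(1+\eta)(\delta+\sum_{j>k}\pi_j)^{1/2}<\epsilon$, and set $\gamma=\delta\mu_k$. Every $\|y_a\|^2$ equals the same number $N=O(d^k)$, where
$$\gamma N=\sum_j\pi_{j,d}\frac{\gamma}{\mu_j+\gamma}\le\delta+\sum_{j>k}\pi_j+o(1).$$
Since $\mu_{j+1}/\mu_j=O(1/d)$ uniformly in $j$, we have $\max_j3^j\mu_j/(\mu_j+\gamma)\le3^k$ for large $d$. Bonami's inequality then gives $\mathbb E\langle v,y_1\rangle^4\le9^k$ for unit $v$.

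As $N^4=o(n)$, (5) with $j=2$ and $j=4$ yields $\rho=o(1)$ and $F\le9^k+o(1)$. By (4), $L_\gamma=O(1)$ and $\ell_i\le(1+o(1))N$.

Let $h=\lfloor k/2\rfloor$ and $r=\sum_{j\le h}\binom dj$. Then $1+\hat\lambda_{r+1}/\gamma=O(d^{k-h-1})=O(d^h)$, and Theorem 2 applies.

(b) Let $\phi_j(z)=\binom dj^{-1/2}(z^U)_{|U|=j}$, a unit vector in the degree-$j$ coordinates. Put $T=e(20\ln n)^{k/2}$. Bonami's inequality with $p=20\ln n$ gives, for $j\le k$ and fixed unit $v$,
$$\Pr\Big[|\langle v,\phi_j(z)\rangle|>T\tbinom dj^{-1/2}\Big]\le n^{-20}. \tag{7}$$

Fix $\theta$ with $\epsilon/\sqrt{\pi_k}<\theta<1$, and put $\sigma^2=(1-\theta^2)/2$. Take $q=\theta\phi_k(z_{i^*})+g$, where $i^*$ is uniform and $g$ has independent $\mathcal N(0,\sigma^2/\binom dh)$ entries in the degree-$h$ coordinates. Given $i^*=i$, the kernel values are $\mathcal N(f_i,G)$ with
$$f_{ib}=\theta\sqrt{\pi_{k,d}}\,\langle\phi_k(z_i),\phi_k(z_b)\rangle,\qquad G_{bb'}=\sigma^2\mu_h\langle\phi_h(z_b),\phi_h(z_{b'})\rangle .$$
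By (7), $f_{ib}^2\le T^2/\binom dk$ for all $b\ne i$. With probability $1-o(1)$ over $g$, we have $\|q\|\le1$ and $\max_b|\langle g,x_b\rangle|=o(1)$. Then $i^*$ is the only acceptable answer.

By (7) and Lemma 8, there is an $M\asymp d^h/\ln^{k+2}d$ such that $G_S\succeq\frac12\sigma^2\mu_hI$ for all sets of size $M$. Take $\Gamma=0$. For $i\notin S$,
$$b_i(S)\le\frac{2MT^2}{\sigma^2\mu_h\binom dk}=O\Big(\frac{d^{2h-k}}{\ln^2d}\Big)=o(1).$$
Lemma 6 with $\Lambda=1$ and $D=M$ shows that $M-1$ evaluations find $i^*$ with probability $o(1)$.

(c) Let $m=\lfloor cd^k\rfloor$ for a small constant $c>0$. Since $\operatorname{tr}\hat C=1$ and $\rho=o(1)$ in part (a), (4) shows that $\hat\tau_m$ and $\hat\tau_{2m}$ both equal $\sum_{j\ge k}\pi_j-O(c)+o(1)$. For small $c$, both $\sqrt{\hat\tau_{m+1}}$ and $\hat\tau_{2m}/\sqrt{\hat\tau_m}$ therefore exceed $\epsilon$. Proposition 1 completes the proof. ∎
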